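\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large Sharp Error Bounds for Learning Heterogeneous\\ Treatment Effects with Arbitrary Propensity Weights}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Learners of the conditional average treatment effect often weight the population by a function of the propensity score. Morzywo{\l}ek, Decruyenaere and Vansteelandt bounded the error of such learners when the weight function has three bounded derivatives and the loss is strongly convex. We determine the best possible bound in terms of the $L_4$ errors of the nuisance estimates, for every bounded nonnegative weight function. It is an explicit sum of moduli of that function. We construct a learner that attains it without smoothness, strong overlap, strong convexity or a convex target class, and we prove a matching minimax lower bound. The two bounds differ by a numerical factor that does not depend on the weight function, the degree of overlap or the curvature of the risk. We also give a learner that needs no knowledge of the nuisance errors, and quantify the price of this adaptation.
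\end{abstract}

\noindent{\it Causal Inference, Heterogeneous Treatment Effects, Limited Overlap, Minimax Rates, Orthogonal Statistical Learning}

\section{Introduction}

Estimates of the conditional average treatment effect (CATE) are most useful for individuals who could plausibly receive either treatment. A common way to focus on them is to weight the squared error by a function $\lambda$ of the propensity score. Overlap weights \citep{Li2018}, matching weights \citep{LiGreene2013} and trimming \citep{Crump2009} are familiar choices. Since the propensity score is estimated, the choice of $\lambda$ also affects how much first-stage error reaches the final estimate.

\citet{MDV}, henceforth MDV, gave a Neyman-orthogonal loss for each smooth $\lambda$. Their family includes the DR-Learner \citep{Kennedy2023} and the R-Learner \citep{Nie2021}. Their Theorem~1, which builds on \citet{Foster2023}, assumes that $\lambda$ has three bounded derivatives and that the loss is strongly convex at every value of the nuisance parameter. Let $\eps$ and $\delta$ be the $L_4$ errors of the propensity score and the outcome regressions. When its coefficients are bounded, the theorem gives
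\begin{equation}\label{eq:mdv}
\norm{\hat g-g_0}_2^2\le C\,(R_g+\eps^4+\eps^2\delta^2).
\end{equation}
Here $g_0$ is the best function in the target class, $R_g$ is the second-stage error, and $C$ depends on $\lambda$, on overlap and on the strong convexity constant.

Later work obtained bounds of this form for long-term effects \citep{Ma2026} and, with the doubly robust loss, for finite target classes \citep{Lan2024}. In the structure-agnostic framework of \citet{Balakrishnan2023}, \citet{Jin2025} proved that second-order remainders are optimal for many scalar estimands, including the average treatment effect under strong overlap. Recent theory for weighted average effects still excludes matching and trimming weights \citep{LiuLopatto2026}. Minimax rates for the CATE have been derived when the nuisance functions are H\"older smooth \citep{Kennedy2024,LiuNeykov2026}, which is a different model. To our knowledge, the optimal replacement for (\ref{eq:mdv}) under a general weight function has not been identified.

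We identify it here. Theorem~\ref{thm:upper} bounds the excess risk for any bounded weight function, any level of overlap and any curvature, including none. Theorem~\ref{thm:lower} shows that the bound is sharp up to a numerical constant. The results recover the rate in (\ref{eq:mdv}), and they show exactly when it is attainable and what replaces it otherwise.

Section~\ref{sec:setting} describes the setting and defines the rate. Section~\ref{sec:learn} constructs the learner, states the error bounds and evaluates them for common weights. Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Problem Setting and Notation}\label{sec:setting}

We observe $n\ge2$ independent copies of $Z=(Y,A,X)$, with outcome $Y\in[0,1]$, treatment $A\in\{0,1\}$ and covariates $X$. Effects are modelled as functions of a subvector $V$ of $X$. The nuisance parameter is $\eta_0=(\pi_0,Q_0^{(0)},Q_0^{(1)})$, where $\pi_0(X)=\PP(A=1\mid X)$ and $Q_0^{(a)}(X)=\E(Y\mid X,A=a)$. Under conditional exchangeability and consistency, $\tau_0=Q_0^{(1)}-Q_0^{(0)}$ is the CATE given $X$.

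\begin{assumption}\label{as:J}
$\pi_0(X)\in J$ for a known interval $J$ with $[1/4,3/4]\subseteq J\subseteq(0,1)$.
\end{assumption}
\noindent
With $J=(0,1)$ this is only positivity. A \emph{weight function} is any Borel function $\lambda\colon J\to[0,1]$, scaled so that $\sup\lambda=1$. The target class $\cG$ is any class of measurable functions of $V$ with values in $[-1,1]$. We write
\[
\norm{k}_\lambda^2=\E\bigl[\lambda\{\pi_0(X)\}k^2\bigr],\qquad
\cL(g)=\norm{\tau_0-g}_\lambda^2,\qquad
\cE(g)=\cL(g)-\inf_{g'\in\cG}\cL(g').
\]
Up to an additive constant, $\cL$ is the weighted risk of MDV. The class need not contain the CATE.

The estimate $\hat\eta=(\hat\pi,\hat Q^{(0)},\hat Q^{(1)})$ takes values in $[0,1]^3$. It is computed on a separate sample and is treated as fixed.

\begin{assumption}\label{as:nuis}
$\norm{\hat\pi-\pi_0}_4\le\eps$ and $\max_a\norm{\hat Q^{(a)}-Q_0^{(a)}}_4\le\delta$, where $\eps,\delta\in(0,1]$.
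\end{assumption}
\noindent
Nothing else is assumed about the nuisance functions. Let $\cM=\{(g+g')/2: g,g'\in\cG\}$.

\begin{assumption}\label{as:curv}
For some $\alpha\in[0,1]$, the inequality $\norm{g-g'}_\lambda^2\ge\alpha\norm{g-g'}_2^2$ holds either (i) for all $g,g'\in\cM$, or (ii) for all $g\in\cG$ and $g'=g_0$, where $\cG$ is convex and $g_0$ minimizes $\cL$ over $\cG$.
\end{assumption}
\noindent
Version (i) always holds with $\alpha=0$, so the assumption only records how much curvature is available. The strong convexity condition of MDV, taken at $\eta_0$ alone, is the inequality in (ii) with $\alpha>0$.

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ and those denoted by $C$ are numerical. In particular they do not depend on $\lambda$, $J$ or $\alpha$. We set $0/0=0$.

\subsection{Moduli of a weight function}

For $p\in J$ let
\[
v(p)=p(1-p),\qquad \vartheta(p)=\arcsin\sqrt p,\qquad s(p)=\sqrt{\lambda(p)+\alpha},\qquad \Lambda(p)=\frac{\lambda(p)^2}{\lambda(p)+\alpha}.
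\]

\begin{definition}\label{def:rate}
With suprema over $p,q\in J$, define
\begin{align*}
\Phi(\eps)&=\sup_{|p-q|\le\eps,\ t\in[0,1]}\Bigl[\sqrt{t\,s(p)^2+(1-t)s(q)^2}-s\{tp+(1-t)q\}\Bigr]^2,\\
\Omega(r,\eps)&=\sup_{|p-q|\le\eps,\ |\vartheta(p)-\vartheta(q)|\le r}\{s(p)-s(q)\}^2,\\
S(r,\delta)&=\sup_p\ \Lambda(p)\min\Bigl\{\delta^2,\frac{r^2}{v(p)}\Bigr\},\qquad
B(\eps,\delta)=\sup_p\ \Lambda(p)\min\Bigl\{\delta,\frac{\eps\delta}{v(p)}\Bigr\}^2 .
\end{align*}
The rate of $\lambda$ is
\begin{equation}\label{eq:rate}
\cR_\alpha(r,\eps,\delta)=r^2+\Omega(r,\eps)+S(r,\delta)+\Phi(\eps)+\delta^2\,\Omega(\infty,\eps)+B(\eps,\delta).
\end{equation}
The adaptive rate $\cR^*_\alpha(r,\eps,\delta)$ is the same sum with $B$ replaced by
\[
B^*(\eps,\delta)=\sup_p\ \Lambda(p)\min\Bigl\{1,\ \frac{\eps\delta}{v(p)},\ \frac{\eps^{1/3}\delta}{v(p)^{1/3}},\ \frac{\delta}{v(p)^{1/4}}\Bigr\}^2 .
\]
\end{definition}

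Below, $r^2$ will be the usual regression rate for $\cG$. The first three terms of (\ref{eq:rate}) reflect sampling noise in the covariates, the treatment and the outcome. The last three are biases that remain at every sample size. The term $\Phi$ comes from the nonlinearity of $\lambda$, the term $\delta^2\Omega$ from undetected covariation between weight and effect, and $B$ from residual confounding. Both rates are nondecreasing in $r,\eps,\delta$ and nonincreasing in $\alpha$, and $B\le B^*$ for $\delta\le1$.

The following lemma takes the place of a second-order Taylor expansion. It requires no regularity of $\lambda$.

\begin{lemma}\label{lem:jensen}
Let $q$ be a finitely supported random variable in $J$ with mean $\bar q$. For every $h>0$,
\[
\Bigl\{\sqrt{\E\, s(q)^2}-s(\bar q)\Bigr\}^2\lesssim\Phi(h)\Bigl(1+\frac{\E|q-\bar q|^4}{h^4}\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:scale}
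For $r,\eps,\delta>0$ and $r',\eps',\delta'\ge0$,
\[
\cR_\alpha(r',\eps',\delta')\lesssim\cR_\alpha(r,\eps,\delta)\bigl\{1+(r'/r)^2+(\eps'/\eps)^4+(\delta'/\delta)^4\bigr\}.
\]
The same holds for $\cR_\alpha^*$.
\end{lemma}

\section{Orthogonal learning for arbitrary weight functions}\label{sec:learn}

A nonsmooth weight need not have an influence function from which to build an orthogonal loss. We instead construct a separate score for each comparison between two candidate functions.

\subsection{Scores based on convex duality}

Write $\eta=(q,y_0,y_1)$ for a point of $\Theta=J\times[0,1]^2$. Let $p_\eta$ be the law on $\{0,1\}^2$ under which $A\sim\mathrm{Bernoulli}(q)$ and $Y\mid A\sim\mathrm{Bernoulli}(y_A)$. For finitely supported nonnegative measures $\mu,\nu$ on $\Theta$, put
\begin{gather*}
p_\mu=\int p_\eta\,d\mu,\qquad H(\mu,\nu)^2=\sum_{a,y}\Bigl\{\sqrt{p_\mu(a,y)}-\sqrt{p_\nu(a,y)}\Bigr\}^2,\\
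w_\mu=\int\lambda(q)\,d\mu,\qquad z_\mu=\int\lambda(q)(y_1-y_0)\,d\mu .
\end{gather*}
A probability measure $\mu$ describes the true nuisance values among individuals who share a fitted value $c=(\hat q,\hat y_0,\hat y_1)\in[0,1]^3$. The data are informative about $p_\mu$, whereas the risk depends on $w_\mu$ and $z_\mu$. For probability measures define
\[
\eps_\mu=\norm{q-\hat q}_{L_4(\mu)},\quad \delta_\mu=\max_a\norm{y_a-\hat y_a}_{L_4(\mu)},\quad
\cD(\mu,\nu)=\frac{(|w_\mu-w_\nu|+|z_\mu-z_\nu|)^2}{w_\mu+w_\nu+2\alpha}.
\]

\begin{lemma}\label{lem:pair}
For finitely supported probability measures $\mu,\nu$ and $H=H(\mu,\nu)$,
\[
\cD(\mu,\nu)\lesssim\cR_\alpha(H,\eps_\mu\vee\eps_\nu,\delta_\mu\vee\delta_\nu),\qquad
\cD(\mu,\nu)\lesssim\cR^*_\alpha(H,\eps_\mu,\delta_\mu)+\cR^*_\alpha(H,\eps_\nu,\delta_\nu).
\]
\end{lemma}

We turn these bounds into scores by duality. This use of a Hellinger modulus goes back to \citet{Donoho1991} and \citet{Juditsky2009}; see also \citet{Polyanskiy2019}. The exponential moment inequalities below resemble those of \citet{Catoni2012}.

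Fix $r>0$ and a finite set $\cT\subset[0,1]\times(0,1]^2$ of candidate values $\theta=(\alpha,\eps,\delta)$. Let $\cR_\theta=\cR_\alpha(r,\eps,\delta)$ if $|\cT|=1$, and $\cR_\theta=\cR^*_\alpha(r,\eps,\delta)$ otherwise. For $c\in[0,1]^3$, $k\in\mathbb R$, $b\in[-3,3]$ and $\theta,\theta'\in\cT$, set
\begin{gather*}
f(\eta)=\lambda(q)\,k\,\{b-2(y_1-y_0)\},\qquad
W_\theta(\eta)=1+\frac{|q-\hat q|^4}{\eps^4}+\sum_{a=0}^1\frac{|y_a-\hat y_a|^4}{\delta^4},\\
e_\theta(\eta)=\{\lambda(q)+\alpha\}k^2+C_0\cR_\theta W_\theta(\eta),\qquad K=C_0(\cR_\theta+\cR_{\theta'})/r^2 .
\end{gather*}

\begin{lemma}\label{lem:score}
If the numerical constant $C_0$ is large enough, there is a function $\phi=\phi_{\theta\theta'}\colon\{0,1\}^2\to\mathbb R$, Borel in $(c,k,b)$, such that for every $\eta\in\Theta$,
\begin{equation}\label{eq:score}
K\,\E_{p_\eta}\bigl(e^{-\phi/K}-1\bigr)\le-f(\eta)+e_\theta(\eta),\qquad
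K\,\E_{p_\eta}\bigl(e^{\phi/K}-1\bigr)\le f(\eta)+e_{\theta'}(\eta).
\end{equation}
\end{lemma}

Finding $\phi$ is a convex feasibility problem in four unknowns. Since $e^x-1\ge x$, the bias of $\phi$ for $f$ lies between $-e_\theta$ and $e_{\theta'}$. This property plays the role of Neyman-orthogonality.

Extend $\phi$ to $Y\in[0,1]$ by linear interpolation. Given bounded functions $k,b$ of $V$ with $|b|\le3$, let $\bar\phi_{\theta\theta'}$ be the sample average of $\phi_{\theta\theta'}(A_i,Y_i)$, where the $i$th score uses the inputs $(\hat\eta(X_i),k(V_i),b(V_i))$. We estimate
\[
\psi(k,b)=\E\bigl[\lambda\{\pi_0(X)\}\,k(V)\{b(V)-2\tau_0(X)\}\bigr]
\]
by
\[
\hat\psi_r(k,b)=\max_{\theta\in\cT}\ \min_{\theta'\in\cT}\ \bigl\{\bar\phi_{\theta\theta'}+C_0(\cR_{\theta'}-\cR_\theta)\bigr\}.
\]
Combining estimators designed for pairs of models follows \citet{CaiLow2004} and \citet{Juditsky2018}.

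\begin{lemma}\label{lem:dev}
Let $\theta=(\alpha,\eps,\delta)\in\cT$, and let Assumptions~\ref{as:J} and~\ref{as:nuis} hold with this $\eps$ and $\delta$. With probability at least $1-2|\cT|e^{-nr^2}$,
\[
|\hat\psi_r(k,b)-\psi(k,b)|\le\norm{k}_\lambda^2+\alpha\norm{k}_2^2+6C_0\cR_\theta .
\]
\end{lemma}

\subsection{Estimation of the CATE}

Let $\norm{\cdot}$ be a known seminorm with $\norm{\cdot}_2\le\norm{\cdot}$. The supremum norm always qualifies. So does a multiple of the Lebesgue $L_2$ norm when $V$ has a density with a known bound. Let $N(u)$ be the smallest size of a $u$-net contained in $\cG$. Choose $r\in[n^{-1/2},1]$ satisfying the Dudley-type condition
\begin{equation}\label{eq:entropy}
\sum_{j=0}^{j_*}2^{-j}\sqrt{\log N(2^{-j}r)}\le\sqrt n\,r,\qquad j_*=\lceil\log_2(1/r)\rceil .
\end{equation}
For a class of $N\ge2$ functions one may take $r^2=4\log N/n$. If $\log N(u)=O(u^{-\beta})$ with $0<\beta<2$, one may take $r^2$ of order $n^{-2/(2+\beta)}$.

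Let $\cG_j\subseteq\cG$ be a $2^{-j}r$-net of size $N_j=N(2^{-j}r)$. Let $\cM_j\supseteq\cG_j$ be its set of midpoints, which is a $2^{-j}r$-net of $\cM$. For $g\in\cM_{j_*}$, let $g^{[j]}$ be a nearest point of $\cM_j$, with $g^{[j_*]}=g$. Put
\[
r_j^2=(j+1)r^2+4\log N_j/n,\qquad \gamma_0=1/360,\qquad \gamma_j=2^jr_j/r\quad(j\ge1).
\]
Because $\cL(g)-\cL(g')=\psi(g-g',g+g')$, risk differences can be estimated one link at a time. With $k_0=g^{[0]}-g'^{[0]}$, define
\begin{align*}
\hat\Delta_j(g)&=\gamma_j^{-1}\,\hat\psi_{r_j}\bigl(\gamma_j(g^{[j]}-g^{[j-1]}),\ g^{[j]}+g^{[j-1]}\bigr),\\
\hat\Delta(g,g')&=\gamma_0^{-1}\,\hat\psi_{r_0}\bigl(\gamma_0k_0,\ g^{[0]}+g'^{[0]}+k_0/40\bigr)+\sum_{j=1}^{j_*}\{\hat\Delta_j(g)-\hat\Delta_j(g')\}.
\end{align*}
The learner is
\begin{equation}\label{eq:learner}
\hat g=\argmin_{g\in\cM_{j_*}}\ \max_{g'\in\cG_{j_*}}\hat\Delta(g,g').
\end{equation}
Using a separate mean estimator on each link of a chain is due to \citet{Bartl2025}. Averaging two candidates to handle a nonconvex class follows \citet{Audibert2007} and \citet{Mendelson2019}.

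\subsection{Error bounds}

\begin{theorem}\label{thm:upper}
Let $\lambda$ be any weight function, let Assumptions~\ref{as:J}--\ref{as:curv} hold, and let $r$ satisfy (\ref{eq:entropy}).
\begin{enumerate}
\item[(a)] If $\cT=\{(\alpha,\eps,\delta)\}$, then with probability at least $1-4e^{-nr^2}$,
\[
\cE(\hat g)\lesssim\cR_\alpha(r,\eps,\delta).
\]
\item[(b)] If $\cT=\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}^3$, then $\hat g$ does not depend on $(\alpha,\eps,\delta)$. For $\eps,\delta\ge1/n$, with probability at least $1-4\{\log_2(4n)\}^3e^{-nr^2}$,
\[
\cE(\hat g)\lesssim\cR^*_\alpha(r,\eps,\delta).
\]
\end{enumerate}
Under Assumption~\ref{as:curv}(ii), $\hat g\in\cG$ and $\alpha\norm{\hat g-g_0}_2^2\le\norm{\hat g-g_0}_\lambda^2\le\cE(\hat g)$.
\end{theorem}

In the next theorem, a learner may return any function of $V$. It may use $\lambda$, $\cG$, $\hat\eta$, $\alpha$, $\eps$ and $\delta$.

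\begin{theorem}\label{thm:lower}
Let $\lambda$ be any weight function, $\alpha\in[0,1/4]$ and $\eps,\delta\in(0,1]$. Let $r^2=D/n$ for an integer $1\le D\le n$.
\begin{enumerate}
\item[(a)] There are a covariate space, a class with $|\cG|\le2^D$ and an estimate $\hat\eta$ such that, for every learner $\tilde g$, some law satisfying Assumptions~\ref{as:J}--\ref{as:curv} has
\[
\PP\bigl\{\cE(\tilde g)\ge\cR_\alpha(r,\eps,\delta)/C\bigr\}\ge1/4 .
\]
If $\cR_\alpha$ is replaced by the sum of its last three terms, this holds for every class $\cG$ that contains the constants in $[-1,1]$.
\item[(b)] The first statement of (a) holds with $\cR^*_\alpha$ in place of $\cR_\alpha$ if the law may either satisfy Assumption~\ref{as:nuis} or have $\pi_0=\hat\pi$.
\end{enumerate}
\end{theorem}

For $D\le n/4$, the two parts (a) and Lemma~\ref{lem:scale} show that the minimax excess risk over classes of size $2^D$ is $\cR_\alpha(\sqrt{D/n},\eps,\delta)$, up to a numerical factor. The restriction $\alpha\le1/4$ costs only such a factor.

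Part (b) explains why the adaptive rate can be larger. Suppose that a learner has risk of smaller order than $\cR^*_\alpha$ whenever its propensity score is exact, as one expects of a doubly robust method. Then it must incur $\cR^*_\alpha$ under Assumption~\ref{as:nuis}.

We now evaluate the rates. Weights are given up to scaling, and the calculations are in Appendix~\ref{app:calc}.

\subsubsection{Smooth weights}

Suppose that $|\lambda'|,|\lambda''|\le L$ and $\lambda\le Lv$ on $J$, and that Assumption~\ref{as:curv}(ii) holds with $\alpha>0$. Then the adaptive learner satisfies
\[
\norm{\hat g-g_0}_2^2\lesssim L^2\alpha^{-2}(r^2+\eps^4+\eps^2\delta^2).
\]
This is (\ref{eq:mdv}), with one derivative fewer and with curvature required only at the truth. Conversely, $\Phi(\eps)=O(\eps^4)$ forces $\lambda$ to have a Lipschitz derivative in the interior of $J$. By Theorem~\ref{thm:lower}, no learner attains the remainder in (\ref{eq:mdv}) for any rougher weight.

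\subsubsection{Weights of the DR-Learner and the propensity-score-weighted DR-Learner}

For $\lambda=1$ and $J=[\kappa,1-\kappa]$,
\[
\cR_\alpha\asymp r^2+\min\{\delta^2,\ r^2/\kappa+\eps^2\delta^2/\kappa^2\},
\]
and $\cR^*_\alpha\asymp\cR_\alpha$ when $\eps\le\kappa$. For $\lambda(p)=p$ and $J=(0,3/4]$,
\[
\cR_\alpha\asymp\cR^*_\alpha\asymp r^2+\frac{\eps^2\delta^2}{\alpha+\eps}.
\]

\subsubsection{Weights of the R-Learner and their powers}

For $\lambda(p)=p(1-p)$ and $J=(0,1)$,
\[
\cR_\alpha\asymp\cR^*_\alpha\asymp r^2+\frac{\eps^4+\eps^2\delta^2}{\alpha+\eps}.
\]
The R-Learner itself does not attain this rate. Let $\cG$ be the constants, $\hat Q^{(a)}=Q_0^{(a)}$ and $\eps\le1/2$. Take two equally likely strata with $\pi_0=\eps^2$ and effects $1$ and $-1$, so that $g_0=0$ and $\alpha\asymp\eps^2$. Let $\hat\pi=\pi_0+\eps$ in the first stratum and $\hat\pi=\pi_0$ in the second. The loss of MDV weights a stratum by $v(\pi_0)+(\hat\pi-\pi_0)^2$, so its population minimizer exceeds $1/3$ however small $\eps$ is. In contrast, Theorem~\ref{thm:upper} with $\delta=\eps$ gives $(\hat g-g_0)^2\lesssim r^2/\eps^2+\eps$.

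For $\lambda(p)=\{p(1-p)\}^\beta$ with $\beta>1$ and $J=(0,1)$, with constants depending on $\beta$,
\[
\cR_0\asymp\cR_0^*\asymp r^2+\eps^{\min(\beta,4)}+\eps^{\min(\beta,2)}\delta^2 .
\]
Thus, with neither strong overlap nor curvature, the remainder $\eps^4+\eps^2\delta^2$ is attainable in this family exactly when $\beta\ge4$.

\subsubsection{Matching and trimming weights}

For $\lambda(p)=\min(p,1-p)$ and $J=(0,1)$,
\[
\cR_\alpha\asymp\cR^*_\alpha\asymp r^2+\eps^2+\frac{\eps^2\delta^2}{\alpha+\eps}.
\]
For hard trimming at an interior point of $J$, we have $\Phi(\eps)\asymp1$ for all $\eps>0$, so no learner is uniformly consistent.

MDV suggest replacing the trimming indicator by the difference of sigmoids
\[
\lambda(p)=\operatorname{expit}\{(p-a)/h\}-\operatorname{expit}\{(p-1+a)/h\}.
\]
Take $J=[\kappa,1-\kappa]$ with $\kappa<a<1/2$. For small $h$ and $\eps\le h$, with constants depending only on $a$ and $\kappa$,
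\[
\cR_\alpha\asymp\cR^*_\alpha\asymp r^2+\frac{\min(r,\eps)^2}{h^2}+\frac{\eps^4}{h^4}+\frac{\eps^2\delta^2}{h^2}.
\]
This gives the exact order of the cost of making the sigmoid steeper.

\section{Discussion}\label{sec:disc}

The effect of nuisance error on weighted CATE learning can be read off from the moduli in Definition~\ref{def:rate}. Their suprema involve at most three scalar variables, so they can be computed before a weight is chosen. They also show how the shape of a weight matters. Kinks remove the second-order benefit of orthogonality, and zeros of low order reduce it when the risk has little curvature.

The results have limitations. We assume bounded outcomes and a bounded target class. The learner (\ref{eq:learner}) searches over nets, so it is expensive for large classes, and we have not studied it numerically. The theorem of MDV, on the other hand, applies to any second-stage algorithm. Our bounds are sharp in the worst case given $(r,\alpha,\eps,\delta)$, and more information can give smaller errors. Examples are a correctly specified class with $V=X$, a margin condition at a trimming threshold, and nuisance errors that occur in different regions of the covariate space. The pointwise products in the theorem of MDV can benefit from the last of these, while our bounds use only the $L_4$ norms.

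\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
The function $F(x,y)=(\sqrt x-\sqrt y)^2$ is jointly convex. The law of $q$ is a mixture of laws with mean $\bar q$ and at most two support points. It therefore suffices to treat $q\in\{\bar q-a,\bar q+b\}$, and by symmetry we may take $0<a\le b$. Then $\E|q-\bar q|^4\ge ab^3/2$. If $b\le h/2$, the claim follows from the definition of $\Phi$, so assume $b>h/2$.

We use a discrete Skorokhod embedding. Divide $[\bar q,\bar q+b]$ into cells with lengths in $[h/4,h/2]$. Do the same with $[\bar q-a,\bar q]$ if $a\ge h/4$, and otherwise leave it as one cell. Let $M_t$ be the nearest-neighbour martingale on this grid, started at $\bar q$ and absorbed at the endpoints at time $T$. Then $M_T$ has the law of $q$.

Each step is a two-point law of spread at most $h$, so
\[
F\bigl(\E\{s(M_{t+1})^2\mid M_t\},\,s(M_t)^2\bigr)\le\Phi(h)\,1(T>t).
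\]
Take expectations, use the convexity of $F$, take square roots and sum over $t$. This gives
\begin{equation}\label{eq:walk}
\Bigl|\sqrt{\E\,s(q)^2}-s(\bar q)\Bigr|\le\sqrt{\Phi(h)}\,\Bigl\{1+\sum_{t\ge1}\sqrt{\PP(T>t)}\Bigr\}.
\end{equation}

The variance of a step is the product of the two adjacent cell lengths. It is at least $h^2/16$, except at $\bar q$ when $a<h/4$. In that case each visit to $\bar q$ leads to absorption with probability at least $1/2$. From a starting node $x$, the step variances add up in expectation to $(x-\bar q+a)(\bar q+b-x)$. Hence
\[
\E_xT\le2\cdot1(a<h/4)+16(x-\bar q+a)(\bar q+b-x)/h^2 .
\]
This has two consequences. First, $\max_x\E_xT\le L$ for an integer $L\lesssim b^2/h^2$. Second, $\E(T-1)\lesssim ab/h^2$. The latter is immediate if $a\ge h/4$. If $a<h/4$, the walk survives its first step with probability at most $4a/h$, and its expected remaining time is then at most $2+16b/h\lesssim b/h$.

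By the Markov property and Markov's inequality, $\PP(T>t+2L)\le\PP(T>t)/2$. The Cauchy--Schwarz inequality now gives
\[
\sum_{t\ge1}\sqrt{\PP(T>t)}\le4\sum_{t=1}^{2L}\sqrt{\PP(T>t)}\le4\sqrt{2L\,\E(T-1)}\lesssim\frac{\sqrt{ab^3}}{h^2}.
\]
Substituting in (\ref{eq:walk}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Lemma~\ref{lem:jensen} gives $\Phi(\eps')\lesssim\Phi(\eps)\{1+(\eps'/\eps)^4\}$. Next, cut an interval $[p,q]$ at steps of $\eps$ in $p$ and at steps of $r$ in $\vartheta(p)$, and add the increments of $s$. This gives
\begin{equation}\label{eq:omega}
\Omega(r',\eps')\le(1+r'/r+\eps'/\eps)^2\,\Omega(r,\eps),\qquad
\Omega(\infty,\eps')\le(1+\eps'/\eps)^2\,\Omega(\infty,\eps).
\end{equation}
By their definitions, $S$ grows by a factor of at most $\max(r'/r,\delta'/\delta)^2$, and $B$ and $B^*$ by a factor of at most $\max(1,\eps'/\eps,\delta'/\delta)^4$.
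\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $\eps_+=\eps_\mu\vee\eps_\nu$, $\delta_+=\delta_\mu\vee\delta_\nu$, $q_\mu=\int q\,d\mu$ and $\ell_\mu=w_\mu+\alpha=\int s^2d\mu$. Norms are taken under $\mu$, and each statement about $\mu$ also applies to $\nu$. A bound that involves division by $\eps_\mu$, $\eps_+$ or $H$ is trivial when that quantity vanishes.

\emph{The weights.} Since $\norm{q-q_\mu}_4\le2\eps_\mu$, Lemma~\ref{lem:jensen} gives
\[
G_\mu:=|\sqrt{\ell_\mu}-s(q_\mu)|\lesssim\sqrt{\Phi(\eps_\mu)}.
\]
The Hellinger distance between the two marginal laws of $A$ is $2\sin\{|\vartheta(q_\mu)-\vartheta(q_\nu)|/2\}$, and it is at most $H$. So $|\vartheta(q_\mu)-\vartheta(q_\nu)|\le2H$. Also $|q_\mu-q_\nu|\le2\eps_+$. By (\ref{eq:omega}),
\begin{equation}\label{eq:w}
|w_\mu-w_\nu|=|\ell_\mu-\ell_\nu|\lesssim\sqrt{\ell_\mu+\ell_\nu}\,\Bigl\{G_\mu+G_\nu+\sqrt{\Omega(H,\eps_+)}\Bigr\}.
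\end{equation}
The map $x\mapsto x-\alpha/x$ is $2$-Lipschitz on $[\sqrt\alpha,\infty)$. It sends $\sqrt{\ell_\mu}$ to $w_\mu/\sqrt{\ell_\mu}$ and $s(p)$ to $\sqrt{\Lambda(p)}$. Hence
\begin{equation}\label{eq:chi}
w_\mu\le\sqrt{\ell_\mu}\,\Bigl\{\sqrt{\Lambda(q_\mu)}+2G_\mu\Bigr\}.
\end{equation}

\emph{The outcomes.} We treat $y=y_1$. The argument for $y_0$ is the same, with $1-q$ as the probability of the arm. Let $m_\mu=\int y\,d\mu$ and $\bar s=\int s\,d\mu$. By (\ref{eq:omega}), $\norm{s-s(q_\mu)}_4\le3\sqrt{\Omega(\infty,\eps_\mu)}$. H\"older's inequality therefore gives
\begin{align}
\Bigl|\int\lambda y\,d\mu-w_\mu m_\mu\Bigr|&=\Bigl|\int(s^2-\bar s^2)(y-m_\mu)\,d\mu\Bigr|\notag\\
&\le\norm{s+\bar s}_2\norm{s-\bar s}_4\norm{y-m_\mu}_4\lesssim\delta_\mu\sqrt{\ell_\mu\,\Omega(\infty,\eps_\mu)}.\label{eq:cov}
\end{align}
Moreover,
\begin{equation}\label{eq:wm}
|w_\mu m_\mu-w_\nu m_\nu|\le|w_\mu-w_\nu|+(w_\mu\wedge w_\nu)|m_\mu-m_\nu|.
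\end{equation}

To bound the last term, let $\tilde m_\mu=\int qy\,d\mu/q_\mu$, which is the mean of $Y$ given $A=1$ under $p_\mu$. With $u=q-q_\mu$ we have $\tilde m_\mu-m_\mu=\int u(y-\hat y_1)\,d\mu/q_\mu$. Also $|u|\le1$, $\norm{u}_1\le2v(q_\mu)$, and
\[
\norm{u}_{4/3}\le\min\bigl\{\norm{u}_4,\ \norm{u}_1^{2/3}\norm{u}_4^{1/3},\ \norm{u}_1^{3/4}\bigr\}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:conf}
|\tilde m_\mu-m_\mu|\lesssim\min\Bigl\{1,\ \frac{\eps_\mu\delta_\mu}{v(q_\mu)},\ \frac{\eps_\mu^{1/3}\delta_\mu}{v(q_\mu)^{1/3}},\ \frac{\delta_\mu}{v(q_\mu)^{1/4}}\Bigr\}.
\end{equation}
Next,
\[
\sqrt{q_\mu}\,\bigl|\sqrt{\tilde m_\mu}-\sqrt{\tilde m_\nu}\bigr|\le\bigl|\sqrt{q_\mu\tilde m_\mu}-\sqrt{q_\nu\tilde m_\nu}\bigr|+\bigl|\sqrt{q_\mu}-\sqrt{q_\nu}\bigr|\le2H,
\]
so $|\tilde m_\mu-\tilde m_\nu|\le4H/\sqrt{v(q_\mu)}$. Finally, $|m_\mu-m_\nu|\le d:=1\wedge2\delta_+$. Therefore
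\[
|m_\mu-m_\nu|\le d\wedge|m_\mu-\tilde m_\mu|+d\wedge\frac{4H}{\sqrt{v(q_\mu)}}+d\wedge|m_\nu-\tilde m_\nu|.
\]
Multiply by $w_\mu\wedge w_\nu$. Apply (\ref{eq:chi}) for $\mu$ to the first two terms and for $\nu$ to the third. Together with (\ref{eq:w}), (\ref{eq:cov}) and (\ref{eq:wm}), this shows that $\cD(\mu,\nu)$ is at most a constant times
\[
\Omega(H,\eps_+)+S(H,\delta_+)+\sum_{\xi\in\{\mu,\nu\}}\Bigl\{\Phi(\eps_\xi)+\delta_\xi^2\,\Omega(\infty,\eps_\xi)+\Lambda(q_\xi)\bigl(d\wedge|m_\xi-\tilde m_\xi|\bigr)^2\Bigr\},
\]
where the last term is maximized over the two arms. By (\ref{eq:conf}), that term is both $\lesssim B(\eps_+,\delta_+)$ and $\lesssim B^*(\eps_\xi,\delta_\xi)$. The two claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
We first show that all finitely supported nonnegative measures satisfy
\begin{equation}\label{eq:dual}
\Bigl|\int f\,d\mu-\int f\,d\nu\Bigr|\le\int e_\theta\,d\mu+\int e_{\theta'}\,d\nu+KH(\mu,\nu)^2 .
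\end{equation}
Let $\mu,\nu$ be probability measures, and let $\alpha,\alpha'$ be the first coordinates of $\theta,\theta'$. Compute $\cD=\cD(\mu,\nu)$ with curvature $\alpha\vee\alpha'$. The left side of (\ref{eq:dual}) is at most
\[
3|k|\sqrt{2(w_\mu+\alpha+w_\nu+\alpha')\,\cD}\le\tfrac12k^2(w_\mu+\alpha+w_\nu+\alpha')+9\cD .
\]
Use the first bound of Lemma~\ref{lem:pair} if $|\cT|=1$, and the second otherwise. Lemma~\ref{lem:scale} and monotonicity in $\alpha$ give
\[
\cD\lesssim\cR_\theta\int W_\theta\,d\mu+\cR_{\theta'}\int W_{\theta'}\,d\nu+(\cR_\theta+\cR_{\theta'})H(\mu,\nu)^2/r^2 .
\]
This proves (\ref{eq:dual}) for probability measures, using only half of the $k^2$ terms.

For general masses, consider $t\mu$ and $t'\nu$. By symmetry we may assume $t\ge t'\ge0$. The left side of (\ref{eq:dual}) is at most $t'$ times its value for $(\mu,\nu)$, plus
\[
(t-t')\,5|k|w_\mu\le\tfrac12k^2tw_\mu+50(\sqrt t-\sqrt{t'})^2 .
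\]
We also have $H(t\mu,t'\nu)^2\ge(\sqrt t-\sqrt{t'})^2+t'H(\mu,\nu)^2$ and $K\ge2C_0$. So (\ref{eq:dual}) holds when $C_0$ is large.

The two constraints (\ref{eq:score}) at $\eta=(1/2,1/2,1/2)$ confine $\phi$ to a compact subset of $\mathbb R^4$. It therefore suffices to satisfy any finite family of constraints that includes these two. Write that family as $F_i(\phi)\le0$. The function $\max_iF_i$ is convex and coercive. At a minimizer, zero is a convex combination of the gradients of the active $F_i$. Hence $\min_\phi\max_iF_i=\min_\phi\sum_iu_iF_i$ for some weights $u_i\ge0$.

The weights on the two kinds of constraint form measures $\mu$ and $\nu$. Since
\[
\inf_x\{p(e^{-x}-1)+p'(e^x-1)\}=-(\sqrt p-\sqrt{p'})^2,
\]
the minimum equals
\[
-KH(\mu,\nu)^2+\int(f-e_\theta)\,d\mu-\int(f+e_{\theta'})\,d\nu .
\]
This is nonpositive by (\ref{eq:dual}), so a solution exists. The solution set has a closed graph as a function of $(c,k,b)$. The Kuratowski--Ryll-Nardzewski theorem then provides a Borel selection.
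\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Write $\psi=\psi(k,b)$. Since $\E W_\theta\le4$, the mean of $e_\theta\{\eta_0(X)\}$ is at most $\bar e=\norm{k}_\lambda^2+\alpha\norm{k}_2^2+4C_0\cR_\theta$. By convexity, the conditional mean of $e^{\pm\phi(A,Y)/K}$ given $X$ is at most its mean under $p_{\eta_0(X)}$. Averaging (\ref{eq:score}) over $X$ gives, for each $\theta'$,
\[
\E\,e^{-\phi_{\theta\theta'}/K}\le e^{(\bar e-\psi)/K},\qquad \E\,e^{\phi_{\theta'\theta}/K}\le e^{(\bar e+\psi)/K}.
\]
Apply Chernoff's bound and use $Kr^2=C_0(\cR_\theta+\cR_{\theta'})$. With probability at least $1-2|\cT|e^{-nr^2}$, every $\theta'$ satisfies
\begin{align*}
\bar\phi_{\theta\theta'}+C_0(\cR_{\theta'}-\cR_\theta)&\ge\psi-\bar e-2C_0\cR_\theta,\\
\bar\phi_{\theta'\theta}+C_0(\cR_\theta-\cR_{\theta'})&\le\psi+\bar e+2C_0\cR_\theta .
\end{align*}
The first inequality bounds $\hat\psi_r$ from below, and the second bounds it from above.
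\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
In case (a), let $\theta=(\alpha,\eps,\delta)$. In case (b), round each coordinate up to the grid. In both cases the first coordinate $\alpha'$ of $\theta$ is at most $2\alpha+1/n$. Write $\cR$ for $\cR_\theta$ at radius $r$, and note that $\cR\ge r^2\ge1/n$. By Lemma~\ref{lem:scale} and monotonicity in $\alpha$, it suffices to prove $\cE(\hat g)\lesssim\cR$.

At most $N_j^4$ estimates are used at level $j$. Lemma~\ref{lem:dev} therefore applies to all of them outside an event of probability at most
\[
2|\cT|\sum_{j\ge0}e^{-(j+1)nr^2}\le4|\cT|e^{-nr^2}.
\]
We work outside this event. We have $\norm{g^{[j]}-g^{[j-1]}}_2\le3\cdot2^{-j}r$. By Lemma~\ref{lem:scale}, the error of $\hat\Delta_j(g)$ as an estimate of $\cL(g^{[j]})-\cL(g^{[j-1]})$ is at most a constant times
\[
\gamma_j4^{-j}r^2+\gamma_j^{-1}(r_j/r)^2\,\cR\lesssim2^{-j}(r_j/r)\,\cR .
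\]
Condition (\ref{eq:entropy}) gives $\sum_{j=0}^{j_*}2^{-j}r_j\lesssim r$. Adding the errors over all levels yields
\[
\bigl|\hat\Delta(g,g')-\cL(g)+\cL(g')-\tfrac1{40}\norm{k_0}_\lambda^2\bigr|\le\gamma_0\bigl(\norm{k_0}_\lambda^2+\alpha'\norm{k_0}_2^2\bigr)+C\cR .
\]

Call a pair $(g,g')$ \emph{curved} if $g-g'$ is within $L_2$ distance $r$ of a function $k$ with $\norm{k}_\lambda^2\ge\alpha\norm{k}_2^2$. For such a pair $\norm{k-k_0}_2\le3r$, so $\alpha\norm{k_0}_2^2\le4\norm{k_0}_\lambda^2+54r^2$. Hence $\alpha'\norm{k_0}_2^2\le8\norm{k_0}_\lambda^2+Cr^2$. We also have $9\gamma_0=1/40$ and $\norm{k_0}_\lambda^2\le2\norm{g-g'}_\lambda^2+8r^2$. Thus every curved pair satisfies
\begin{equation}\label{eq:sandwich}
-C\cR\le\hat\Delta(g,g')-\{\cL(g)-\cL(g')\}\le\tfrac1{10}\norm{g-g'}_\lambda^2+C\cR .
\end{equation}

We next find $g_1\in\cG_{j_*}$ with $\cE(g_1)\le4r^2$, and $g^*\in\cM_{j_*}$ with
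\begin{equation}\label{eq:star}
\cL(g^*)-\cL(g')+\tfrac1{10}\norm{g^*-g'}_\lambda^2\le Cr^2\quad\text{for all }g'\in\cG_{j_*},
\end{equation}
such that $(\hat g,g_1)$ and all pairs $(g^*,g')$ are curved. Note that $\cL$ is $4$-Lipschitz on $\cM$ in the $L_2$ norm, and that $\cG_{j_*}$ is an $r^2$-net.

Under Assumption~\ref{as:curv}(i), all pairs are curved. Let $g_1$ minimize $\cL$ over $\cG_{j_*}$, and let $g^*$ minimize $\cL(g)+\frac12\norm{g-g_1}_\lambda^2$ over $\cM_{j_*}$. The parallelogram identity gives $\cL\{(g_1+g')/2\}\le\cL(g')-\frac14\norm{g'-g_1}_\lambda^2$. Comparing $g^*$ with this midpoint gives
\[
\cL(g')-\cL(g^*)\ge\tfrac12\norm{g^*-g_1}_\lambda^2+\tfrac18\norm{g'-g_1}_\lambda^2\ge\tfrac1{10}\norm{g^*-g'}_\lambda^2 .
\]

Under Assumption~\ref{as:curv}(ii), let $g^*=g_1$ be a point of $\cG_{j_*}$ within $r^2$ of $g_0$. The required pairs are then curved. Convexity gives $\cM=\cG$ and $\cE(g)\ge\norm{g-g_0}_\lambda^2$ for $g\in\cG$. This implies (\ref{eq:star}), as well as the last statement of the theorem.

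In both cases, (\ref{eq:learner}), (\ref{eq:sandwich}) and (\ref{eq:star}) give
\[
\cL(\hat g)-\cL(g_1)-C\cR\le\hat\Delta(\hat g,g_1)\le\max_{g'\in\cG_{j_*}}\hat\Delta(g^*,g')\lesssim\cR .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We combine Assouad's method with mixtures of rapidly varying nuisance functions. Such mixtures were used by \citet{Robins2009}, \citet{Balakrishnan2023} and \citet{Jin2025}.

\begin{proof}
\emph{Step 1: reduction to a pair of measures.} Let $\mu_0,\mu_1$ be finitely supported probability measures with $H(\mu_0,\mu_1)\le r/4$, and let $c\in[0,1]^3$. We construct a problem in which every learner has excess risk $\gtrsim\cD(\mu_0,\mu_1)$ with probability at least $1/4$. Write $w_i,z_i$ for $w_{\mu_i},z_{\mu_i}$. Put
\[
\ell=w_0+w_1+2\alpha,\qquad \Delta=|w_0-w_1|+|z_0-z_1|,\qquad \omega=2\alpha+(w_0+w_1)/8 .
\]
We may assume $\ell>0$. Note that $\ell/8\le\omega\le\min(\ell,3/4)$. Choose $p_*\in J$ with $\lambda(p_*)\ge1/2$, and a sign $\varsigma$ to be fixed below.

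Let $X=(V,I,U)$ have independent components, with $V$ uniform on $\{1,\dots,D\}$, $I\sim\mathrm{Bernoulli}(\omega)$ and $U$ uniform on $[0,1)$. The outcome is binary. On $\{I=1\}$ set
\[
\eta_0=\hat\eta=\bigl(p_*,(1-\varsigma)/2,(1+\varsigma)/2\bigr).
\]
On $\{I=0\}$ set $\hat\eta=c$. Let $F_i\colon[0,1)\to\Theta$ be a step function that maps the uniform law to $\mu_i$. For $M=28n^2$, $\sigma\in\{0,1\}^D$ and $\zeta=(\zeta_0,\dots,\zeta_{M-1})\in[0,1)^M$, set
\[
\eta_0(j,0,u)=F_{\sigma_j}\bigl((Mu+\zeta_{\lfloor Mu\rfloor})\bmod1\bigr).
\]
For every $\zeta$, the law of $\eta_0(X)$ given $V=j$ and $I=0$ is $\mu_{\sigma_j}$. The nuisance errors are therefore at most $\max_j\eps_{\mu_{\sigma_j}}$ and $\max_j\delta_{\mu_{\sigma_j}}$. Moreover $\E\{\lambda(\pi_0)\mid V\}\ge\omega/2\ge\max(\alpha,\ell/16)$, so Assumption~\ref{as:curv}(i) holds for any class.

Put $a=\omega\lambda(p_*)/(1-\omega)\in[\ell/16,4\ell]$. The unrestricted minimizer of $\cL$ is $j\mapsto t_{\sigma_j}$, where $t_i=(z_i+\varsigma a)/(w_i+a)\in[-1,1]$. Take $\cG=\{t_0,t_1\}^D$. We have
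\[
(w_0+a)(t_0-t_1)=z_0-z_1-t_1(w_0-w_1).
\]
Changing $\varsigma$ changes $t_1$ by $2a/(w_1+a)\ge2/17$. The larger of the two absolute values of the right side is thus at least $|w_0-w_1|/17$. It is also at least $|z_0-z_1|-|w_0-w_1|$. We can therefore fix $\varsigma$ so that $|t_0-t_1|\gtrsim\Delta/\ell$.

Given a learner $\tilde g$, estimate $\sigma_j$ by the index of the $t_i$ nearest to $\tilde g(j)$. If at least one eighth of these estimates are wrong, then
\[
\cE(\tilde g)\gtrsim\ell(t_0-t_1)^2\gtrsim\cD(\mu_0,\mu_1).
\]

Draw $\sigma$ and $\zeta$ uniformly. Let $\bar P_\sigma$ be the law of $Z$ in which $(A,Y)\mid X\sim p_{\mu_{\sigma_V}}$ on $\{I=0\}$, with everything else unchanged. The indices $\lfloor MU_i\rfloor$ are distinct with probability at least $1-n^2/M$. When they are, the conditional law of the sample given the covariates, averaged over $\zeta$, is the same as under $\bar P_\sigma^n$. The two experiments are thus within $1/28$ in total variation.

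If $\sigma$ and $\sigma'$ differ in one coordinate, the total variation distance between $\bar P_\sigma^n$ and $\bar P_{\sigma'}^n$ is at most $\sqrt{n/D}\,H(\mu_0,\mu_1)\le1/4$. Under $\bar P_\sigma^n$, the expected fraction of wrong estimates is then at least $3/8$. So the fraction is at least $1/8$ with probability at least $2/7$. Since $2/7-1/28=1/4$, some fixed $(\sigma,\zeta)$ gives the claim.

If $H(\mu_0,\mu_1)=0$, we may use a single bit $\sigma$ and let $V$ have any law, independently of the other variables. The minimizer is then the constant $t_\sigma$. The same argument, with the nearest $t_i$ taken in $L_2$, applies to any class containing $t_0$ and $t_1$.

\emph{Step 2: part (a).} It suffices to treat the largest term of (\ref{eq:rate}), at a point where its supremum is attained within a factor of two. In each use of Step~1, we take $c$ to be an atom of $\mu_0$, and Assumption~\ref{as:nuis} then holds. Outcome means equal $1/2$ unless specified. We use the inequality $(x-y)^2/(x+y+2\alpha)\ge(\sqrt{x+\alpha}-\sqrt{y+\alpha})^2$. We also use that the squared Hellinger distance between $\mathrm{Bernoulli}(1/2)$ and $\mathrm{Bernoulli}(1/2+d)$ is at most $4d^2$.

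\emph{The term $r^2$.} Take $\eta_0=\hat\eta=(p_*,1-I,I)$ and $\PP(I=1\mid V=j)=1/2+\sigma_jr/8$. Then $t_0=0$ and $t_1=r/4$. The weight is at least $1/2$, and the Hellinger distance given $V=j$ is at most $r/4$. The testing argument of Step~1 applies.

\emph{The term $\Omega(r,\eps)$.} Take point masses at propensities $p$ and $q$ with $|p-q|\le\eps$ and $|\vartheta(p)-\vartheta(q)|\le r/4$. Then $H\le r/4$ and $\cD\ge\{s(p)-s(q)\}^2$. By (\ref{eq:omega}), $\Omega(r/4,\eps)\gtrsim\Omega(r,\eps)$.

\emph{The term $S$.} Take two point masses at the same propensity $p$. Let the outcome mean in the less likely arm differ by $d=\min\{\delta,r/\sqrt{v(p)}\}/12$. Then $H^2\le8v(p)d^2\le r^2/16$ and $\cD=\Lambda(p)d^2/2$.

\emph{The term $\Phi$.} Let $\mu_0$ be the point mass at propensity $tp+(1-t)q$. Let $\mu_1$ give masses $t$ and $1-t$ to $p$ and $q$. Then $H=0$, and $\cD$ is at least the expression defining $\Phi$.

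\emph{The terms $\delta^2\Omega(\infty,\eps)$ and $B$.} Let $\mu_0$ be uniform on two propensities $p,q$ with $|p-q|\le\eps$. To obtain $\mu_1$, raise $y_1$ by $\delta q/\{2(p+q)\}$ at $p$, and lower it by $\delta p/\{2(p+q)\}$ at $q$. Alternatively, perturb $y_0$ in the same way, with $1-p$ and $1-q$ in these fractions. In both cases $H=0$ and $\ell=\lambda(p)+\lambda(q)+2\alpha$.

Write $x=\lambda(p)-\lambda(q)$ and $x'=\{\lambda(p)+\lambda(q)\}(q-p)$. The two values of $|z_0-z_1|$ are
\[
\frac\delta8\Bigl|x+\frac{x'}{p+q}\Bigr|\qquad\text{and}\qquad\frac\delta8\Bigl|x-\frac{x'}{2-p-q}\Bigr| .
\]
Since $(p+q)(2-p-q)\le4v(p)+2|p-q|$, the larger is at least
\[
\frac\delta8\max\Bigl\{|x|,\ \frac{|x'|}{4v(p)+2|p-q|}\Bigr\}.
\]
The first entry gives $\cD\gtrsim\delta^2\{s(p)-s(q)\}^2$. For the second, take $q=p+\eps/4$ if $p\le1/2$ and $q=p-\eps/4$ otherwise, so that $q\in J$. This gives $\cD\gtrsim\Lambda(p)\min\{\delta,\eps\delta/v(p)\}^2$.

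The constructions for the last three terms have $H=0$, which proves the second statement of (a).

\emph{Step 3: part (b).} By (a), it suffices to show that the expression defining $B^*$ at each $p$ is either $\lesssim B$ or a lower bound up to a constant. We may assume $p\le1/2$, by exchanging the arms. If $p>\eps/8$, then $\eps/v(p)\le16$ and the expression is $\lesssim B$. Otherwise put
\[
u=\max\{(p/\eps)^{4/3},4p\}\le1/2,\qquad p'=p+p/u\in J,\qquad d=\min\{1,\delta u^{-1/4}\}.
\]
The expression is then $\lesssim\Lambda(p)d^2$.

Suppose first that $\lambda(p)<2u\lambda(p')$. Then $\Lambda(p)\le2u\Lambda(p')$. We also have $v(p')\le2p/u\le2\eps u^{-1/4}$. Hence $\Lambda(p)d^2\le2\delta^2u^{1/2}\Lambda(p')\le8B$.

Suppose now that $\lambda(p)\ge2u\lambda(p')$. Let $\mu_1$ give mass $1-u$ to $(p,0,0)$ and mass $u$ to $(p',0,d)$. Let $\mu_0$ be the point mass at $(2p,0,\bar y)$, where $\bar y=(1+u)d/2$. Take $c=(2p,0,0)$. Then
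\[
H=0,\qquad \eps_{\mu_0}=0,\qquad \eps_{\mu_1}\le pu^{-3/4}\le\eps,\qquad \delta_{\mu_1}=u^{1/4}d\le\delta .
\]
In Step~1 with a single bit, every law therefore has $\pi_0=\hat\pi$ or satisfies Assumption~\ref{as:nuis}. Since $z_0=\bar yw_0$,
\[
\Delta\ge|\bar yw_1-z_1|=\tfrac12d(1-u)\{(1+u)\lambda(p)-u\lambda(p')\}\ge d\lambda(p)/8 .
\]
Finally, $\ell\le2w_1+\Delta+2\alpha\le3\lambda(p)+\Delta+2\alpha$. It follows that $\cD=\Delta^2/\ell\gtrsim\Lambda(p)d^2$.
\end{proof}

\section{Calculation of the moduli}\label{app:calc}

We use $(\sqrt{x+\alpha}-\sqrt{y+\alpha})^2\asymp(x-y)^2/(x+y+\alpha)$ throughout. The \emph{gap} of $\lambda$ is $|t\lambda(p)+(1-t)\lambda(q)-\lambda\{tp+(1-t)q\}|$.

\emph{Smooth weights.} The gap is at most $L\eps^2$. We also have $|p-q|\le|\vartheta(p)-\vartheta(q)|$ and $\Lambda\le L^2v^2/\alpha$. Hence $\cR^*_\alpha\lesssim L^2(r^2+\eps^4+\eps^2\delta^2)/\alpha$.

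Conversely, suppose $\Phi(\eps)=O(\eps^4)$. Then the midpoint gap is $O(|p-q|^2)$. For some $L'$, both functions $L'p^2\pm\lambda(p)$ are therefore bounded and midpoint convex, and hence convex. So $\lambda'$ exists and is Lipschitz in the interior of $J$.

\emph{The constant weight.} Here $\Phi=\Omega=0$ and $\Lambda\asymp1$. The remaining suprema are attained at $p=\kappa$.

\emph{The weights $p$, $p(1-p)$ and $\min(p,1-p)$.} On the stated intervals, $\lambda$ is Lipschitz, $\lambda\asymp v$, and $\sqrt\lambda$ is Lipschitz in $\vartheta$. Thus $\Omega(r,\eps)+S\lesssim r^2$. Also $\Omega(\infty,\eps)\asymp\eps^2/(\alpha+\eps)$, with the lower bound obtained from $p\downarrow0$ and $q=\eps/2$. Moreover,
\[
B^*\lesssim\delta^2\sup_{x>0}\frac{x^2}{x+\alpha}\min\{(\eps/x)^2,(\eps/x)^{2/3}\}=\frac{\eps^2\delta^2}{\alpha+\eps}.
\]
It remains to find $\Phi$. For the weight $p$, it is zero. For $\min(p,1-p)$, only intervals containing $1/2$ have a gap, and $\Phi\asymp\eps^2$.

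For $p(1-p)$, put $x=t(1-t)|p-q|\le\eps$. The gap is of order $x|p-q|$, and $\lambda\{tp+(1-t)q\}\gtrsim x$. Hence
\[
\Phi\lesssim\sup_{x\le\eps}\frac{x^2\eps^2}{x+\alpha}=\frac{\eps^4}{\alpha+\eps}.
\]
The choice $p\downarrow0$, $q=\eps/2$, $t=1/2$ attains this order.

\emph{The weights $v^\beta$.} Again $\Omega(r,\eps)+S\lesssim r^2$, and the same calculation gives $B^*\lesssim\eps^{\min(\beta,2)}\delta^2$. Consider an interval of length at most $\eps$ at distance $x$ from $\{0,1\}$. If $x\le\eps$, it contributes $\lesssim\eps^\beta$ to $\Phi$ and to $\Omega(\infty,\eps)$. If $x>\eps$, Taylor's theorem bounds the two contributions by multiples of $x^{\beta-4}\eps^4$ and $x^{\beta-2}\eps^2$. Intervals adjacent to $0$ attain the order $\eps^\beta$. Interior intervals on which $\lambda'$ and $\lambda''$ stay away from zero attain $\eps^4$ and $\eps^2$.

\emph{Trimming.} For hard trimming, take $t=1/2$, with $q$ and the midpoint on one side of the threshold and $p$ on the other. The gap is $1/2$.

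The sigmoid weight is proportional to $\operatorname{expit}\{(p-a)/h\}\operatorname{expit}\{(1-a-p)/h\}$. Hence $|\lambda'|\lesssim\lambda/h$ and $|\lambda''|\lesssim\lambda/h^2$, and $\lambda$ varies by a bounded factor on intervals of length $h$. For small $h$, both derivative bounds are attained on $[a+h,a+2h]$, where $\lambda\asymp1$. Thus $\Phi\asymp\eps^4/h^4$ and $\Omega(r,\eps)\asymp\min(r,\eps)^2/h^2$. Since $v\ge\kappa/2$, we also have $S+B^*\lesssim r^2+\eps^2\delta^2$.

\end{document}
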